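# Modular Convexification: Exact Linear Recourse Formulations for Multistage Stochastic Integer Programs with Integer Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers stochastic integer programs with integer data on a finite scenario tree. Variables in any stage may be general integers and need not be bounded. We give an explicit stochastic *linear* program on the same tree whose projection is the convex hull of all feasible policies. Each node passes to its children a fractional decision and a distribution on residues modulo an integer $D$. Fixed recourse and stagewise independence are preserved.

Suppose that the numbers of variables and rows per node are fixed. For an arbitrary horizon, the formulation has size polynomial in the number of nodes and in the least common denominator of the inverses of the nonsingular submatrices of the constraint matrix. If the horizon and the matrix entries are bounded, one modulus serves every tree and every integer right-hand side, and the size is linear in the number of nodes. Both results extend to continuous variables in any stage. Unconditional lower bounds show that linear size is impossible if the horizon, or the denominators of the right-hand sides of a mixed-integer problem, may grow.

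## 1. Introduction

Decomposition methods for stochastic linear programs rely on convexity and, under fixed recourse, on a matrix that all scenarios share. Integer restrictions destroy the first property. Sen and Higle [2000] showed that it can be partly restored without losing the second. Their $C^3$ Theorem transfers a disjunctive cut between scenarios by changing only its right-hand side. Their $D^2$ algorithm uses such cuts to build a linear recourse model that is accurate at binary first stage decisions.

The resulting master problem is still an integer program, and the treatment of other first stage decisions is only outlined. This suggests the question studied here. Can a stochastic integer program be convexified completely, in all stages, so that what remains is a compact stochastic linear program with common coefficients?

Consider a scenario tree with $N$ nodes and $H$ stages, and let $a(v)$ be the parent of node $v$. The problem is

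$$\min \ \sum_v g_v^\top x_v \tag{1.1}$$

$$\text{s.t.}\quad W_v x_v \ge r_v - T_v x_{a(v)},\qquad x_v\in\mathbb Z^{p}\qquad \forall v. \tag{1.2}$$

Here $T_v=0$ at the root, and probabilities are absorbed in the costs $g_v$. We assume the following.

**A1.** The tree is finite, and each node has at most $p$ variables and $q$ rows.

**A2.** The data $W_v,T_v,r_v$ are integer, and the entries of $W_v,T_v$ are at most $\Delta$ in absolute value.

**A3.** The rows of node $v$ include $x_v\ge0$.

Neither upper bounds nor relatively complete recourse are required. Rational data satisfy A2 after scaling, although scaling affects the sizes below. We write the rows of (1.2) collectively as $Ax\ge b$. Let $k$ be the least positive integer such that $kB^{-1}$ is integer for every nonsingular square submatrix $B$ of $A$.

For each positive integer $D$, we define in (8) a stochastic linear program on the same tree. Its recourse matrix at node $v$ depends only on $W_v$ and $D$. We prove the following.

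* **Arbitrary horizon.** The program projects onto the convex hull of (1.2) whenever $D$ is a multiple of $k$ and $D\ge(pN+1)(qN+1)k(k-1)$. For fixed $p$ and $q$, this gives size polynomial in $N$ and $k$, however large the right-hand sides are (Corollary 5).
* **Bounded horizon.** One modulus $D(H,p,\Delta)$ works for all trees and all integer right-hand sides. For fixed $H,p,q,\Delta$, the size is $O(N)$ (Theorem 7).
* **Continuous variables.** After a rescaling, both size bounds hold with continuous variables in any stage (Corollary 8).
* **Limits.** With $p,q=O(d)$, every formulation may need $N^{\Omega(d)}$ inequalities. This occurs for long horizons with $k=2$, and for two stages with continuous first stage variables and fractional right-hand sides (Theorem 9).

Work since the $D^2$ algorithm has widened the class of problems that decomposition can solve. Gade, Küçükyavuz and Sen [2014] and Zhang and Küçükyavuz [2014] generate parametric Gomory cuts. Zou, Ahmed and Sun [2019] use Lagrangian cuts for multistage problems with binary states. The scaled cuts of van der Laan and Romeijnders [2024] and Romeijnders and van der Laan [2024] allow mixed-integer states and reach the convex envelope in the limit. Qu, Yan and Kuo [2026] propose a lattice-cut decomposition. These are solution methods, whereas our subject is a description of the hull that can be written down in advance.

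Such descriptions are known when the states have small ranges. One introduces a variable for each value of the state, as in Kolman and Koutecký [2015]; see also Cifuentes, Dey and Xu [2024] for binary coupling variables. Their size grows with the range, and they do not apply to unbounded states. For test sets, rather than inequalities, independence of the number of scenarios was proved by Hemmecke and Schultz [2003] and Aschenbrenner and Hemmecke [2007].

The closest work concerns a single integer program with a varying right-hand side. Wolsey [1981] and Cook, Gerards, Schrijver and Tardos [1986] showed that finitely many coefficient vectors describe all of its integer hulls. Eisenbrand and Rothvoss [2025] showed that the description is affine on residue classes, with a triply exponential bound on the modulus. They used this to linearize the second stage of a two-stage problem, keeping the first stage integer. Ligthart [2026] established periodic convexity for separable convex objectives. Koutecký, Lassota and Ligthart [2026] and Jansen, Ohnesorge and Wambsganz [2026] developed it further, through midpoint convexity, to solve 4-block programs.

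Our formulation removes integrality from every stage. To our knowledge, the polynomial and linear size descriptions above have not appeared in the literature. The results concern convexification. We claim no improvement in running time, and the guaranteed moduli are too large for direct computation.

Section 2 collects background on corner polyhedra. In §3 we determine which large moduli recover the integer hull. Section 4 constructs the stochastic linear program and removes the dependence of $D$ on the number of scenarios. The lower bounds appear in §5.

## 2. Corner Polyhedra and Regular Matrices

In this section and the next, $A$ is any integer $m\times n$ matrix. For $b\in\mathbb Z^m$, let

$$S(A,b)=\{x\in\mathbb Z^n \mid Ax\ge b\}.$$

For an integer vector $s$, let $[s]_D$ be the vector of its least nonnegative residues modulo $D$. Following Gomory [1969], we relax the equations that define the slacks to congruences:

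$$\begin{aligned}\Gamma_D(A,b)&=\operatorname{conv}\{s\in\mathbb Z^m_+\mid s\equiv Az-b \ (\mathrm{mod}\ D)\text{ for some }z\in\mathbb Z^n\}\\ &=\operatorname{conv}\{[Az-b]_D\mid z\in\mathbb Z^n\}+\mathbb R^m_+.\end{aligned} \tag{2}$$

This corner polyhedron depends on $b$ only through $[b]_D$. As in the duality theory of Bell and Shapiro [1977], we then restore the equations after convexifying:

$$P_D(A,b)=\{x\in\mathbb R^n\mid Ax-b\in\Gamma_D(A,b)\}.$$

Thus $x\in P_D(A,b)$ if and only if some random vector $\tilde z\in\{0,\dots,D-1\}^n$ satisfies

$$Ax-b\ \ge\ E\,[A\tilde z-b]_D. \tag{3}$$

Clearly $\operatorname{conv}S(A,b)\subseteq P_D(A,b)$. By (3), deleting rows can only enlarge $P_D$.

**Definition.** The modulus $D$ is *exact* for $A$ if $P_D(A,b)=\operatorname{conv}S(A,b)$ for every $b\in\mathbb Z^m$.

We use three classical facts. First, if $S(A,b)$ is nonempty, its convex hull is a polyhedron with recession cone $\{x\mid Ax\ge0\}$ (Meyer [1974]).

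Second, call $\nu\ne0$ a *circuit* if $A^\top\nu=0$, its support is minimal among such vectors, and its entries are relatively prime integers. Every $y$ with $A^\top y=0$ is a sum of positive multiples of circuits that *conform* to $y$ (Rockafellar [1969]). Here conformity means that each nonzero entry of the circuit has the sign of the corresponding entry of $y$.

The third fact is due to Doignon [1973].

**Theorem 1.** *If finitely many convex subsets of $\mathbb R^p$ have no common point in $\mathbb Z^p$, then some $2^p$ or fewer of them have no common point in $\mathbb Z^p$.*

Following Appa and Kotnyek [2004], call $A$ *$k$-regular* if $kB^{-1}$ is integer for every nonsingular square submatrix $B$. The least such $k$ divides the least common multiple of the nonzero subdeterminants. A totally unimodular matrix is 1-regular. If its columns are multiplied by divisors of $k$, it becomes $k$-regular. We record two standard properties.

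**Lemma 2.** *Let $A$ be $k$-regular.*

*(a) If $u\in k\mathbb Z^m$ and the equations $(u+Ax)_i=0$, $i\in I$, have a solution, then they have an integer solution.*

*(b) Every circuit $\nu$ satisfies $\|\nu\|_1\le(n+1)k$.*

**Proof.** (a) Choose a largest nonsingular submatrix $B$ within the rows $I$. Set the variables outside its columns to zero and solve its rows. The solution is integer because $kB^{-1}$ is integer. The remaining equations hold because the system is consistent.

(b) Fix $i$ in the support of $\nu$, and let $I$ be the rest of the support. If $I$ is empty, then $\|\nu\|_1=1$. Otherwise the rows $I$ are linearly independent, so $|I|\le n$ and they contain a nonsingular submatrix $B$ of order $|I|$. Let $a^\top$ be the part of row $i$ in the columns of $B$. Then $\nu_I^\top=-\nu_i a^\top B^{-1}$, so $k\nu/\nu_i$ is integer. Since the entries of $\nu$ are relatively prime, $\nu_i$ divides $k$. This holds for each of the at most $n+1$ indices in the support. ∎

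## 3. Foundations of Modular Convexification

The next result shows that, beyond a polynomial threshold, exactness is a matter of divisibility. For $k=D=1$, it is the integrality theorem for totally unimodular matrices.

**Theorem 3 (The Modulus Theorem).** *Let $A\in\mathbb Z^{m\times n}$.*

*(a) If $A$ is $k$-regular, then every positive multiple $D$ of $k$ with*

$$D\ge(m+1)(n+1)k(k-1)$$

*is exact for $A$.*

*(b) If the rows of $A$ include those of the identity matrix and $D$ is exact for $A$, then $A$ is $D$-regular.*

**Proof.** (a) Let $\bar x\in P_D(A,b)$ and $\bar s=A\bar x-b$. We show that for every $c\in\mathbb R^m_+$ there is a point $z\in S(A,b)$ with

$$c^\top(Az-b)\le c^\top\bar s. \tag{4}$$

This suffices. It shows that $S(A,b)$ is nonempty. By Meyer's theorem and Farkas' lemma, each valid inequality for its convex hull then has the form $c^\top Ax\ge\pi_0$ with $c\ge0$. By (4), $\bar x$ satisfies all of these inequalities.

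*A penalized linear program.* Fix $c\ge0$ and $M>c^\top\bar s$, and put

$$\varphi(s)=\sum_i\max\{c_is_i,\,-Ms_i\}.$$

This function is nonnegative and sublinear. It equals $c^\top s$ when $s\ge0$, and it is at least $M$ at an integer vector with a negative entry. Hence any $z\in\mathbb Z^n$ with $\varphi(Az-b)\le c^\top\bar s$ is feasible and satisfies (4).

By linear programming duality,

$$F(u):=\min_{x\in\mathbb R^n}\varphi(u+Ax)=\max_{y\in Y}y^\top u,$$

where $Y=\{y\mid A^\top y=0,\ -M\le y_i\le c_i\ \forall i\}$.

If $u\in k\mathbb Z^m$, the minimum is attained at an integer point. To see this, restrict each $(u+Ax)_i$ to be nonnegative or nonpositive, in agreement with some minimizer. The objective is affine on the resulting polyhedron, so it is minimized on an entire minimal face. That face contains an integer point by Lemma 2(a).

*Reduction to an inequality for $F$.* By (2) and Carathéodory's theorem, $\bar s=\sum_{j=1}^J\theta_js^j$ is a convex combination with $J\le m+1$ and

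$$s^j=Az^j-b+Dw^j\ge0,\qquad z^j\in\mathbb Z^n,\quad w^j\in\mathbb Z^m.$$

Since $D\sum_j\theta_jw^j=A(\bar x-\sum_j\theta_jz^j)$, we have

$$\sum_j\theta_j\,y^\top w^j=0\qquad\forall y\in Y. \tag{5}$$

Put $\rho^j=[s^j]_k$ and $u^j=Az^j-b-\rho^j$. Because $k$ divides $D$, we have $u^j\in k\mathbb Z^m$. Let $x^j$ be an integer minimizer for $F(u^j)$. Sublinearity gives

$$\varphi\big(A(z^j+x^j)-b\big)\le c^\top\rho^j+F(u^j).$$

Also $u^j+Dw^j=s^j-\rho^j\ge0$, so

$$c^\top\rho^j+F(u^j+Dw^j)\le c^\top s^j.$$

One of the points $z^j+x^j$ therefore has the required property, provided that

$$\sum_j\theta_jF(u^j)\le\sum_j\theta_jF(u^j+Dw^j). \tag{6}$$

*Exchange of circuits.* For each $j$, choose $y^j\in Y$ attaining $F(u^j)$. Put $\tau=(n+1)k(k-1)$, so that $D\ge J\tau$. Fix $i$ and $j$, and write

$$y^i-y^j=\sum_\ell t_\ell\nu^\ell$$

with $t_\ell>0$ and conforming circuits $\nu^\ell$. Adding any partial sum to $y^j$, or subtracting it from $y^i$, gives a vector that lies componentwise between $y^j$ and $y^i$. Such a vector belongs to $Y$.

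Let $\nu$ be one of these circuits. The optimality of $y^i$ gives $\nu^\top u^i\ge0$. Since $A^\top\nu=0$, Lemma 2(b) yields

$$\nu^\top u^j\ge\nu^\top(u^j-u^i)=\nu^\top(\rho^i-\rho^j)\ge-(k-1)\|\nu\|_1\ge-\tau.$$

If $\nu^\top w^j$ is positive, then it is at least 1, and consequently

$$\nu^\top(u^j+Dw^j)\ge(D-\tau)\,\nu^\top w^j.$$

Let $h$ be the sum of the terms $t_\ell\nu^\ell$ for which $(\nu^\ell)^\top w^j>0$. Then $y^j+h\in Y$ and $h^\top w^j\ge(y^i-y^j)^\top w^j$. Use $y^j+h$ as a dual solution for $F(u^j+Dw^j)$, and choose the best index $i$. We obtain

$$F(u^j+Dw^j)\ge F(u^j)+D(y^j)^\top w^j+(D-\tau)\delta_j, \tag{7}$$

where $\delta_j=\max_i(y^i-y^j)^\top w^j\ge0$.

*Averaging.* Let $\bar y=\frac1J\sum_iy^i\in Y$ be the *unweighted* average of the dual solutions. The term $i=j$ contributes zero to $(\bar y-y^j)^\top w^j$, so

$$D(\bar y-y^j)^\top w^j\le D\Big(1-\frac1J\Big)\delta_j\le(D-\tau)\delta_j.$$

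Thus (7) implies $F(u^j+Dw^j)\ge F(u^j)+D\bar y^\top w^j$ for every $j$. Multiplying by $\theta_j$, summing, and applying (5) proves (6).

(b) If $b\in D\mathbb Z^m$, then $\Gamma_D(A,b)=\mathbb R^m_+$. Exactness then implies that every vertex of $\{x\mid Ax\ge b\}$ is integer.

Let $B$ be a nonsingular submatrix and $e$ a unit vector. Define $x$ to be $DB^{-1}e$ on the columns of $B$ and zero elsewhere. Let $b$ equal $De$ on the rows of $B$, and zero on the identity rows of the other columns. Give the remaining entries of $b$ sufficiently negative values in $D\mathbb Z$. Then $x$ is a vertex, so $DB^{-1}e$ is integer. ∎

## 4. Decomposition of the Convexified Problem

We return to the matrix $A$ of (1.2). Condition (3) involves a distribution on the residues of all variables. Each row, however, sees only one node and its parent, and so the condition decomposes along the tree.

### 4.1 A Linear Recourse Formulation

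Let $\alpha$ and $\beta$ range over $\{0,\dots,D-1\}^p$, and let $\eta$ range over $\{0,\dots,D-1\}^q$. At node $v$, introduce continuous variables $x_v$, $\mu_v(\beta)$ and $\lambda_v(\eta,\beta)\ge0$, subject to

$$W_vx_v-\sum_{\eta,\beta}[W_v\beta-\eta]_D\,\lambda_v(\eta,\beta)\ \ge\ r_v-T_vx_{a(v)}, \tag{8.1}$$

$$\sum_\beta\lambda_v(\eta,\beta)=\sum_{\alpha:\ [r_v-T_v\alpha]_D=\eta}\mu_{a(v)}(\alpha)\qquad\forall\eta, \tag{8.2}$$

$$\mu_v(\beta)-\sum_\eta\lambda_v(\eta,\beta)=0\qquad\forall\beta. \tag{8.3}$$

At the root, $\mu_{a(v)}$ is the unit mass at $0$. With the objective (1.1), this is a multistage stochastic linear program with state $(x_v,\mu_v)$.

The left-hand sides depend only on $W_v$ and $D$. Hence fixed recourse is preserved, even when $T_v$ and $r_v$ are random. The constraints at a node use only that node's data, so stagewise independence is preserved as well.

**Theorem 4.** *For every $D$, the projection of (8) onto the variables $x$ is $P_D(A,b)$.*

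**Proof.** Suppose that $x$ and $\tilde z$ satisfy (3). Put $\tilde\eta_v=[r_v-T_v\tilde z_{a(v)}]_D$. Let $\mu_v$ be the distribution of $\tilde z_v$, and let $\lambda_v$ be that of $(\tilde\eta_v,\tilde z_v)$. Then (8.2) and (8.3) hold. Moreover,

$$[W_v\tilde z_v+T_v\tilde z_{a(v)}-r_v]_D=[W_v\tilde z_v-\tilde\eta_v]_D,$$

so (8.1) consists of the rows of (3) at node $v$.

Conversely, given a solution of (8), generate $\tilde z$ from the root downward. If $\tilde z_{a(v)}$ has distribution $\mu_{a(v)}$, then by (8.2) the distribution of $\tilde\eta_v$ is the first marginal of $\lambda_v$. Given $\tilde\eta_v=\eta$, draw $\tilde z_v$ with probabilities proportional to $\lambda_v(\eta,\cdot)$. The pair has distribution $\lambda_v$, and $\tilde z_v$ has distribution $\mu_v$ by (8.3). Now (8.1) gives (3). ∎

**Corollary 5.** *Assume A1 and A2, and let $A$ be $k$-regular. If $D$ is a positive multiple of $k$ and $D\ge(pN+1)(qN+1)k(k-1)$, then (8) projects onto the convex hull of (1.2). For fixed $p$ and $q$, the least such $D$ gives a formulation with*

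$$O\big(N\,(Nk)^{2(p+q)}\big)$$

*variables and constraints.*

**Proof.** Apply Theorems 3(a) and 4 with $m\le qN$ and $n\le pN$. Each node contributes $O(D^{p+q})$ variables and constraints. ∎

**Example.** Consider a fixed number of facilities in series, where facility $e$ buys capacity in integer batches of size $C_e$. Let $X^e_v$ be its cumulative output, $z^e_v$ its number of batches, and $u_v$ the backlog. With $e^*$ denoting the last facility, the constraints are

$$0\le X^e_v-X^e_{a(v)}\le C_ez^e_v,\qquad X^{e+1}_v\le X^e_{a(v)},\qquad X^{e^*}_v+u_v\ge d_v,$$

together with bounds. Here $d_v$ is the integer cumulative demand.

Each row has at most one $+1$ and one $-1$ in the columns $X$. Apart from bounds, every other column is a multiple of a unit vector. Thus the matrix is a column scaling of a totally unimodular matrix, and $k$ divides the least common multiple of the $C_e$. For fixed batch sizes, Corollary 5 gives a polynomial size hull description for every horizon, tree and demand process.

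The formulation also has an interpretation in terms of common cut coefficients.

**Corollary 6.** *Given multipliers $y_v\ge0$, compute backward through the tree*

$$V_v(\alpha)=\min_\beta\Big\{y_v^\top[W_v\beta+T_v\alpha-r_v]_D+\sum_{v':\,a(v')=v}V_{v'}(\beta)\Big\}.$$

*Then the inequality*

$$\sum_vy_v^\top(W_vx_v+T_vx_{a(v)})\ \ge\ \sum_vy_v^\top r_v+V_{\mathrm{root}}(0) \tag{9}$$

*is valid for (1.2). If $D$ is exact for $A$, these inequalities describe the convex hull.*

**Proof.** The recursion computes $\min_zy^\top[Az-b]_D$, which is the minimum of $y^\top s$ over $\Gamma_D(A,b)$. This polyhedron has recession cone $\mathbb R^m_+$, so its supporting inequalities with $y\ge0$ describe it. ∎

The coefficients in (9) do not involve the vectors $r_v$. A single cut may link several scenarios, and this is necessary. For instance, suppose that one scenario requires $x=2z_1$ and another requires $x=2z_2+1$, with $z_1,z_2$ nonnegative integers. The problem is infeasible, although the two separate convex hulls admit every $x\ge1$. In (8) with $D=2$, the first scenario forces $\mu(1)=0$ at the root and the second forces $\mu(0)=0$.

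The nested L-shaped method with feasibility cuts (Birge [1985]) applies to (8) and solves only linear programs. If $D$ is exact and the optimum is finite, the lexicographically smallest optimal $x$ exists by A3. It is a vertex of the hull, and therefore an optimal integer policy.

### 4.2 On a Modulus That Is Independent of the Number of Scenarios

The modulus in Corollary 5 grows with the tree. For a bounded horizon this can be avoided, with no assumption on $k$.

**Theorem 7.** *For all positive integers $H,p,\Delta$, there is a computable integer $D(H,p,\Delta)$ that is exact for every system (1.2) on a finite tree with at most $H$ stages, at most $p$ variables per node, and integer matrix entries bounded by $\Delta$. With this modulus, (8) projects onto the convex hull of (1.2) for all integer right-hand sides. Its size is $O(N)$ when $H,p,q,\Delta$ are fixed.*

**Proof.** We prove exactness by induction on $H$, simultaneously for all $p$ and with no limit on the number of rows. The other assertions then follow from Theorem 4.

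For $H=1$, the matrix has at most $m_0=(2\Delta+1)^p$ distinct rows, and it is $k_0$-regular for $k_0=(p!\,\Delta^p)!$. Given $b$, retain one copy of each row, with the largest right-hand side. This leaves the integer solutions unchanged and can only enlarge $P_D$. By Theorem 3(a), we may take

$$D(1,p,\Delta)=(m_0+1)(p+1)k_0^2.$$

For $H\ge2$, define

$$R=D(H-1,p,\Delta),\qquad L=(2R)^p,\qquad K=(p+2)L+1,$$

$$D=D(H,p,\Delta)=D\big(H-1,(K+1)p,\Delta\big).$$

Write $x$ for the root variables and $\Omega$ for the set of children of the root. For $\omega\in\Omega$, collect the variables of its subtree in $y_\omega$, and write the rows of the subtree as

$$\bar T_\omega x+A_\omega y_\omega\ge b_\omega.$$

For $\Omega'\subseteq\Omega$, let $S_{\Omega'}$ be the set of integer vectors $(x,(y_\omega)_{\omega\in\Omega'})$ that satisfy the root rows and the rows of these subtrees. Let $(\bar x,\bar y)\in P_D(A,b)$.

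*Small sets of children.* Suppose that $|\Omega'|\le K$. Delete the other subtrees, and merge the root with the children in $\Omega'$. The resulting system has at most $H-1$ stages and at most $(K+1)p$ variables per node, so $D$ is exact for it. Since deleting rows can only enlarge $P_D$,

$$(\bar x,(\bar y_\omega)_{\omega\in\Omega'})\in\operatorname{conv}S_{\Omega'}\qquad\text{whenever }|\Omega'|\le K. \tag{10}$$

Assume that $(\bar x,\bar y)\notin\operatorname{conv}S_\Omega$. Then it violates an inequality

$$\pi^\top x+\sum_{\omega}\pi_\omega^\top y_\omega\ge\pi_0 \tag{11}$$

that is valid for $S_\Omega$. If $S_\Omega$ is empty, take $0\ge1$. We will construct a violated inequality that needs at most $K$ children.

*Convexity on a residue class.* Fix a residue vector $\alpha$ modulo $R$. Let $\Pi_\omega^\alpha$ be the polyhedron of pairs $(x,\zeta)$ for which some real vector $y$ satisfies

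$$\zeta\ge\pi_\omega^\top y,\qquad \bar T_\omega x+A_\omega y-b_\omega\in\Gamma_R(A_\omega,b_\omega-\bar T_\omega\alpha).$$

By induction, $R$ is exact for $A_\omega$. Thus, for integer $x\equiv\alpha\pmod R$, the second condition says precisely that $y\in\operatorname{conv}S(A_\omega,b_\omega-\bar T_\omega x)$.

Describe $\Pi_\omega^\alpha$ by finitely many *feasibility inequalities* in $x$ alone, together with inequalities $\zeta\ge\ell(x)$ for $\ell$ in a finite set $\mathcal L_\omega^\alpha$ of affine functions. An integer $x\equiv\alpha$ satisfies the feasibility inequalities if and only if it has an integer completion $y_\omega$. In that case, the infimum of $\pi_\omega^\top y_\omega$ over its completions is $\max_{\ell\in\mathcal L_\omega^\alpha}\ell(x)$, where an empty maximum is $-\infty$.

Since (11) is valid, no integer $x\equiv\alpha$ satisfies all of the following:

* the root rows;
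* the feasibility inequalities of all children;
* the inequalities $\pi^\top x+\sum_\omega\ell_\omega(x)<\pi_0$, one for each choice $(\ell_\omega)\in\prod_\omega\mathcal L_\omega^\alpha$.

By Theorem 1, applied to the residue class, at most $2^p$ of these inequalities already exclude every such $x$. Select them for each $\alpha$. At most $L$ inequalities are selected in total.

*Reduction of the support.* Let $\Omega_0$ consist of the children that supplied a selected feasibility inequality, so that $|\Omega_0|\le L$. Index the selected strict inequalities by $e$, and denote their affine terms by $\ell_\omega^e$.

For each child $\omega$, form the vector $\xi_\omega$ that lists the coefficients of all the functions $\ell_\omega^e$, followed by the number $\pi_\omega^\top\bar y_\omega$. It has at most $(p+1)L+1$ entries. By Carathéodory's theorem for cones,

$$\sum_{\omega\in\Omega}\xi_\omega=\sum_{\omega\in\Omega_1}t_\omega\xi_\omega,\qquad t_\omega\ge0,\qquad|\Omega_1|\le(p+1)L+1. \tag{12}$$

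Put $\Omega'=\Omega_0\cup\Omega_1$, so that $|\Omega'|\le K$.

Take any point of $S_{\Omega'}$, and let $\alpha=[x]_R$. It satisfies the root rows and the feasibility inequalities selected for $\alpha$. It must therefore violate a strict inequality $e$ selected for $\alpha$. Using (12),

$$\begin{aligned}\pi_0&\le\pi^\top x+\sum_{\omega\in\Omega}\ell_\omega^e(x)=\pi^\top x+\sum_{\omega\in\Omega_1}t_\omega\ell_\omega^e(x)\\ &\le\pi^\top x+\sum_{\omega\in\Omega_1}t_\omega\pi_\omega^\top y_\omega.\end{aligned}$$

Hence the last expression is at least $\pi_0$ on $\operatorname{conv}S_{\Omega'}$. By the final entry of (12), its value at $(\bar x,\bar y)$ equals the left-hand side of (11), which is less than $\pi_0$. This contradicts (10). ∎

Continuous variables, which require a separate treatment in the $D^2$ algorithm, need only a change of scale here.

**Corollary 8.** *Assume A1–A3, and allow any of the variables in (1.2) to be continuous. After a rescaling, (8) projects onto the convex hull of the mixed-integer feasible set with either of the following sizes:*

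*(a) polynomial in $N$ and $k$, if $A$ is $k$-regular and $p,q$ are fixed;*

*(b) $O(N)$, if $H,p,q,\Delta$ are fixed. In this case the scaling and the modulus depend only on $H,p,\Delta$.*

**Proof.** Let $A$ be $k$-regular, and fix the integer variables. By A3, the remaining rational polyhedron is pointed or empty. Its vertices have coordinates in $\frac1k\mathbb Z$, so it is the convex hull of its points with such coordinates. Restricting the continuous variables to $\frac1k\mathbb Z$ therefore leaves the mixed-integer hull unchanged.

Measure these variables in units of $1/k$, and multiply every row by $k$. This gives a pure integer system on the same tree. Its matrix is $A$ with the original integer columns multiplied by $k$, and is thus $k^2$-regular. Corollary 5 proves (a).

For (b), Theorems 7 and 3(b) show that $A$ is $k$-regular for $k=D(H,p,\Delta)$. Rescale with this value, and use the modulus $D(H,p,k\Delta)$. ∎

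## 5. Limits and Conclusions

We now show that linear size requires both a bound on the horizon and a restriction on the right-hand sides. An *extended formulation* of a polyhedron is any linear system whose solution set maps affinely onto it. It need not respect the scenario tree.

Kaibel and Weltge [2015] proved that every extended formulation of

$$\mathrm{COR}(s)=\operatorname{conv}\{\xi\xi^\top\mid\xi\in\{0,1\}^s\}$$

has at least $1.5^s$ inequalities. We store $s=dL$ binary digits in $d$ state variables. A similar grouping of digits is used by Gajarský, Hliněný and Tiwary [2018].

**Theorem 9.** *Fix $d\ge1$. Each of the following holds for infinitely many $N$.*

*(a) There is a pure integer instance on a path of $N$ nodes, satisfying A1–A3 with $p\le d+8$, $q=O(d)$ and $\Delta=k=2$, whose hull requires at least $N^{d/2}$ inequalities in any extended formulation.*

*(b) There is a two-stage fixed recourse instance with $N$ nodes, $d$ continuous first stage variables, three binary variables per scenario, matrix entries in $\{0,\pm1\}$ and rational right-hand sides, whose hull requires at least $N^{d/4}$ inequalities in any extended formulation.*

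**Proof.** Let $Q=2^L$ with $L$ large. In each case we construct a hull that maps affinely onto $\mathrm{COR}(dL)$. It then requires at least $1.5^{dL}\ge Q^{0.58d}$ inequalities.

(a) The root chooses $d$ integer counters in $\{0,\dots,Q-1\}$. A *reading* of a counter takes $Q-1$ stages, grouped into consecutive blocks of lengths $1,2,\dots,2^{L-1}$. Stage $t$ of the reading has nonnegative integer variables $X_t,X'_t$ and binary variables $e_t,e'_t,l_t,l'_t,u_t$, with

$$X_{t-1}=X_t+e_t,\qquad e_t+l_t=2u_t,$$

$$2u_t=e'_t+l'_t,\qquad X'_{t-1}+e'_t=X'_t.$$

If stages $t-1$ and $t$ lie in the same block, we also impose $l'_{t-1}=l_t$. Here $X_0$ is the counter being read, and $X'_0=X_{Q-1}=0$.

All binary variables within a block are equal. Since $X_0=\sum_te_t$, their common value is the corresponding binary digit of the counter. Moreover $X'_{Q-1}=X_0$, so $X'_{Q-1}$ can serve as the counter afterward. The last variable $l'_t$ of each block provides a spare copy of its digit.

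For every pair of distinct digits, perform two readings and retain spare copies $\xi,\xi'$ of those digits. In one further stage, impose $\xi+\xi'=2w+e$ with $w,e$ binary. This forces $w=\xi\xi'$. Idle counters and retained digits pass between stages through equations "old copy $=$ new copy".

Each stage has at most $d+8$ variables and $O(d)$ rows. Every choice of counters extends to a feasible solution, and the digits and their products occur among its coordinates. Thus the hull projects onto $\mathrm{COR}(dL)$.

In the equations as written, each variable occurs at most once on a left side and at most once on a right side. They therefore form a node-arc incidence matrix in which the columns $u_t$ and $w$ have been doubled. Adding bounds and writing each equation as two inequalities leaves the matrix 2-regular. Finally, $N\le1+(dL)^2Q$, so $Q^{0.58d}\ge N^{d/2}$ for large $L$.

(b) Let $0\le x_i\le(Q-1)/Q$ for $i=1,\dots,d$. For each $i,j\in\{1,\dots,d\}$ and $\alpha,\beta\in\{1,\dots,Q-1\}$, create a scenario with binary variables $z,z',w$ and rows

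$$\frac\alpha Q-1\le x_i-z\le\frac{\alpha-1}Q,\qquad \frac\beta Q-1\le x_j-z'\le\frac{\beta-1}Q,$$

$$w\le z,\qquad w\le z',\qquad w\ge z+z'-1.$$

Together, these scenarios are feasible exactly when every $Qx_i$ is an integer. In that case $z$ indicates $Qx_i\ge\alpha$, $z'$ indicates $Qx_j\ge\beta$, and $w=zz'$.

Every function of $(Qx_i,Qx_j)$ is an affine function of these indicators and their products. This applies in particular to the product of any two binary digits of these numbers. Hence the hull maps onto $\mathrm{COR}(dL)$. Since $N\le1+d^2Q^2$, we have $Q^{0.58d}\ge N^{d/4}$ for large $Q$. ∎

Part (a) shows that the exponent of $N$ in Corollary 5 must grow linearly with the node dimensions. Part (b) sharpens the distinction between binary and continuous first stages drawn by Sen and Higle. For fixed dimensions and bounded entries, continuous first stage variables admit linear size formulations when the right-hand sides are integer. With unrestricted denominators they need not.

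Several questions remain. The modulus in Theorem 7 grows very rapidly with $H$, and its best value is unknown. We also do not know whether some polynomial size formulation exists when $k$ is replaced by the largest circuit entry. Finally, (8) is a valid relaxation for every $D$, and it can only tighten when $D$ is replaced by a multiple. Whether small moduli close most of the gap in applications is a matter for computational study.

**Bibliographic Notes.** Combining a group relaxation with linear multipliers is the idea of Bell and Shapiro [1977], whose groups are constructed for a given instance. The use of consistent marginals in Theorem 4 is standard for finite state spaces.

Exactness of a modulus is the polyhedral form of periodic convexity, so the existence of an exact modulus for a single matrix follows from Eisenbrand and Rothvoss [2025]. A modulus of order comparable to that in Theorem 3 can likely also be obtained by combining Ligthart [2026] with the midpoint convexity arguments cited in §1. The proof given here is different, and it covers every sufficiently large multiple of $k$. That $k$ is bounded in terms of $H,p,\Delta$, which we recover in the proof of Corollary 8, is due to Brand, Koutecký and Ordyniak [2021].
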